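\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\alg}{\textsc{TileElim}}

\title{Tight Sample Complexity of Adversarially Robust\\ Optimization with Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Gaussian process (GP) optimization on $[0,1]^p$ when an adversary may move the reported point by a distance $\epsilon$. The best existing guarantees for reaching accuracy $\eta$ do not depend on $\epsilon$, and they exceed the known lower bounds even when $\epsilon$ is fixed. For the Mat\'ern-$\nu$ kernel, with norm bound $B$, noise variance $\sigma^2$ and failure probability $\xi$, we show that the minimax number of samples is
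\[
\Theta\Big(\frac{\sigma^2}{\eta^2}\Big(\frac B\eta\Big)^{p/\nu}\Big(\epsilon^{p^2/(2\nu)}+\epsilon^p\log\frac1\xi\Big)\Big),
\]
for radii ranging from a constant down to a positive power of $\eta/B$. This improves the existing upper bounds by a polynomial factor for small radii, and closes the logarithmic gap for fixed radii. For the squared exponential kernel and a fixed radius, we show that the answer as $\eta\to0$ is $\Theta\big(\frac{\sigma^2}{\eta^2}\big(\frac{\log(B/\eta)}{\log\log(B/\eta)}\big)^p\log\frac1\xi\big)$. For both kernels, we also determine the worst case over arbitrary perturbation sets up to constant factors.
\end{abstract}

\section{Introduction}

GP methods are a standard tool for maximizing an unknown function from a limited number of noisy evaluations \cite{srinivas}. In practice, the input that is eventually deployed may differ from the one that was selected. Bogunovic, Scarlett, Jegelka and Cevher \cite{bogunovic} modeled this by scoring the reported point by the lowest function value within distance $\epsilon$ of it. Their main theorem shows that the algorithm \textsc{StableOpt} reaches accuracy $\eta$ once $T/(\beta_T\gamma_T)$ exceeds a multiple of $\eta^{-2}$. Here $T$ is the number of samples, $\gamma_T$ is the maximum information gain, and $\beta_T$ is itself of order $\gamma_T$.

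In this paper, we ask exactly how many samples the problem requires, and how this number depends on $\epsilon$. We consider the two kernels for which \cite{bogunovic} evaluates its theorem, namely Mat\'ern and squared exponential (SE).

\textbf{Related work.}
The strongest upper bound that we know of is due to Ma, Chen and Scarlett \cite{batched}. Building on the confidence intervals of \cite{vakili}, they obtain robust regret $\sqrt{\gamma_T/T}$ up to logarithmic factors. The exact order of $\gamma_T$ is known for both kernels \cite{janz}. For the Mat\'ern kernel, the resulting sample bound is $\eta^{-2-p/\nu}$ times logarithmic factors, whatever the radius. For the SE kernel, even a regret of exactly $\sqrt{\gamma_T/T}$ would correspond to $\eta^{-2}(\log\frac1\eta)^{p+1}/(\log\log\frac1\eta)^p$ samples.

For a fixed radius, Cai and Scarlett \cite{cai} strengthened the lower bounds of \cite{bogunovic} to $\eta^{-2-p/\nu}\log\frac1\xi$ (Mat\'ern) and $\eta^{-2}(\log\frac1\eta)^{p/2}\log\frac1\xi$ (SE). In the non-robust problem, SE lower bounds involving $(\log T/\log\log T)^p$ were proved by Iwazaki on the sphere \cite{iwazaki}, and by Ma and Scarlett on the cube \cite{general}.

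Our algorithms borrow several ideas. Median elimination \cite{evendar} avoids a union bound over arms, and sequential thresholding \cite{malloy} does the same for sparse vectors. Exploiting the uneven spatial distribution of a Sobolev norm goes back to \cite{birman}, and multiscale adaptive sampling was studied in \cite{bull}. We also use successive halving \cite{karnin}, recommendation in proportion to sampling effort \cite{bubeck}, and parametric search \cite{megiddo}.

\textbf{Contributions.}
For the Mat\'ern kernel, we give an algorithm whose sample complexity improves polynomially with the radius, and a lower bound matching it up to constants over a polynomial range of radii. The main new ingredient is a geometric certificate: an upper bound on the robust values of a whole block of inputs can be verified by sampling a thin set. For the SE kernel, we improve both the upper and the lower bound until they meet. Finally, we show that arbitrary perturbation sets cost no more than balls of fixed radius under the Mat\'ern kernel, whereas under the SE kernel they can cost an extra factor of order $\log\log\frac B\eta$.

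\section{Problem Setup}

\textbf{Model.}
The domain is $D=[0,1]^p$. The unknown function lies in $\Fc_k(B)=\{f\in\Hk(D):\|f\|_k\le B\}$, where $\Hk(D)$ is the reproducing kernel Hilbert space of $k$. The kernel is either $\exp(-\|x-x'\|_2^2/(2l^2))$ or the Mat\'ern kernel with smoothness $\nu>0$ and length-scale $l$. A query at $x_t\in D$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

\textbf{Optimization goal.}
Given a function $d:D\times D\to\RR$ and a radius $\epsilon$, let $S_x=\{x'\in D:d(x,x')\le\epsilon\}$, which we assume is nonempty. Define
\[
g(x)=\inf_{S_x}f,\qquad g^*=\sup_D g,\qquad r_\epsilon(x)=g^*-g(x).
\]
Then $r_\epsilon$ is the $\epsilon$-regret of \cite{bogunovic}, and we call $x$ \emph{$\eta$-optimal} if $r_\epsilon(x)\le\eta$. Let $T^*$ be the least $T$ such that some algorithm, never taking more than $T$ samples, reports an $\eta$-optimal point with probability at least $1-\xi$ for every $f\in\Fc_k(B)$. Algorithms may be randomized and know all the parameters. We count samples only, and not computation.

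We speak of \emph{norm perturbations} when $d(x,x')=\|x-x'\|$ for a norm satisfying $\|\cdot\|_\infty\le\|\cdot\|\le\kappa\|\cdot\|_\infty$. This includes every $\ell_q$ norm, and any other norm after rescaling.

Throughout, $\xi\le\frac13$, $\eta\le\sigma$, and $\eta/B$ is below a sufficiently small constant. Positive constants $c,C$ may change from line to line and depend only on $p$, $l$, $\nu$ and the norm. When a statement fixes a further parameter, the constants and the threshold on $\eta/B$ may also depend on it. We write
\[
w=\Big(\frac\eta B\Big)^{1/\nu},\quad M=w^{-p}\quad\text{(Mat\'ern)},\qquad\qquad M=\Big(\frac{\log(B/\eta)}{\log\log(B/\eta)}\Big)^p\quad\text{(SE)}.
\]

\textbf{Where existing bounds lose.}
A function in the Mat\'ern ball can hide a valley of depth $\eta$ and width $w$ at any of about $M$ locations. Existing guarantees pay for examining all of these locations, and also for a union bound over them. However, the norm constraint allows only a bounded number of such narrow valleys at once. If many regions are spoiled by valleys, then most of those valleys are wide and cheap to find. Moreover, a narrow peak can raise a robust value only if it sits where the adversary would otherwise strike.

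\section{Proposed Algorithms and Theory}

Consider norm perturbations with $\epsilon>0$. Let $h$ be the largest number $2^{-j}$, with $j\ge0$ an integer, that is at most $\epsilon/\kappa$. Split $D$ into $K=h^{-p}$ dyadic cubes of side $h$, called \emph{tiles}. For a tile $X$, let $v_X=\sup_Xg$, and let $X^+$ be the union of the tiles within $\ell_\infty$-distance $\epsilon$ of $X$. Then
\begin{equation}\label{eq:tile}
X\subseteq S_x\subseteq X^+\qquad\text{for all }x\in X.
\end{equation}
Each $X^+$ contains at most $C$ tiles, and each tile lies in at most $C$ of the sets $X^+$.

Our algorithm for the Mat\'ern kernel, \alg, is built from \emph{probes}. A probe of $X$ at depth $j$ fits a model of $f$ on $X^+$ at resolution $2^{-j}h$. It uses the model to choose a thin set that is predicted to contain a low point of $S_x$ for every $x\in X$. It then measures $f$ on that set at full resolution. The result is an upper bound on $v_X$ that is valid even if the model is wrong, and is nearly exact if the model is right. The norm constraint gives a number $m_j$ such that depth $j$ is too coarse for at most $m_j$ tiles. Appendix \ref{app:mat} specifies the parameters and the shortlist in Line 1.

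\begin{algorithm}[h]
\caption{The \alg\ algorithm}
\begin{algorithmic}[1]
\State Let $A_0$ be the set of all tiles if $p<2\nu$, and a shortlist of $O(\log\frac1\xi)$ tiles otherwise
\For{$j=0,1,\dots,L$}
\If{$|A_j|\le2m_j$} set $A_{j+1}=A_j$
\Else{} probe each tile of $A_j$ at depth $j$, and let $A_{j+1}$ be the $2m_j$ tiles with the highest bounds
\EndIf
\EndFor
\State Fit a depth-$L$ model around each tile of $A_{L+1}$
\State Report a point of these tiles that nearly maximizes the modeled robust value
\end{algorithmic}
\end{algorithm}

The SE ball contains functions with many narrow valleys, so a different method is needed. To test whether $g^*$ exceeds a threshold, we estimate the minimum of $f$ on dyadic cubes from coarse to fine. We refine only those cubes that straddle the boundary of a surviving perturbation set. Their total volume decays geometrically, and parametric search lets the tests for different thresholds share most of their samples.

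\subsection{Upper bound on $\epsilon$-regret}

\begin{theorem}\label{thm:upper}
\emph{(Upper Bound)}
\begin{enumerate}
\item For the Mat\'ern kernel, norm perturbations, and every $\epsilon\in[w,\frac12]$,
\begin{equation}\label{eq:main}
T^*\le C\,\frac{\sigma^2}{\eta^2}M\Big(\epsilon^{p^2/(2\nu)}+\epsilon^p\log\frac1\xi+\frac w\epsilon\Big(\log\frac B\eta\Big)^C\log\frac1\xi\Big).
\end{equation}
\item For the Mat\'ern kernel and every $d$ and $\epsilon$, we have $T^*\le C\frac{\sigma^2}{\eta^2}M\log\frac1\xi$.
\item For the SE kernel, norm perturbations, and fixed $\epsilon>0$, we have $T^*\le CM\big(\frac{\sigma^2}{\eta^2}\log\frac1\xi+\log M\big)$.
\item For the SE kernel and every $d$ and $\epsilon$, we have $T^*\le C\frac{\sigma^2}{\eta^2}M\log\frac M\xi$.
\end{enumerate}
\end{theorem}

The proof is in the supplementary material. To see the size of the gain, fix $B$, $\sigma$ and $\xi$. For $p=1$, $\nu=\frac12$ and $\epsilon=\eta$, the bound \eqref{eq:main} is $\eta^{-3}$ up to logarithmic factors. For $p=2$, $\nu=1$ and $\epsilon=\eta^{1/4}$, it is $O(\eta^{-7/2})$. In both cases, the bound obtained from \cite{batched,janz} is at least of order $\eta^{-4}$.

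\subsection{Lower bound on $\epsilon$-regret}

\begin{theorem}\label{thm:lower}
\emph{(Lower Bound)}
\begin{enumerate}
\item Fix $\epsilon_0\in(0,\frac12)$. For the Mat\'ern kernel, norm perturbations, and every $\epsilon\in[Cw,\epsilon_0]$,
\[
T^*\ge c\,\frac{\sigma^2}{\eta^2}M\Big(\epsilon^{p^2/(2\nu)}+\epsilon^p\log\frac1\xi+\Big(\frac w\epsilon\Big)^p\log\frac1\xi\Big).
\]
\item For the SE kernel, norm perturbations, and fixed $\epsilon\in(0,\frac12)$, we have $T^*\ge c\frac{\sigma^2}{\eta^2}M\log\frac1\xi$.
\item For the SE kernel and any $\epsilon\ge0$, there is a function $d$, depending on $B/\eta$, for which $T^*\ge c\frac{\sigma^2}{\eta^2}M\log\frac M\xi$.
\end{enumerate}
\end{theorem}

Fix $0<\beta<\frac1{p+1}$. When $\epsilon\ge w^\beta$, the second term of \eqref{eq:main} dominates the third. The two theorems therefore give, for the Mat\'ern kernel,
\[
T^*=\Theta\Big(\frac{\sigma^2}{\eta^2}\Big(\frac B\eta\Big)^{p/\nu}\Big(\epsilon^{p^2/(2\nu)}+\epsilon^p\log\frac1\xi\Big)\Big)\qquad\text{uniformly over }w^\beta\le\epsilon\le\epsilon_0.
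\]
For $p=1$, they agree up to logarithmic factors on all of $[Cw,\epsilon_0]$. The non-robust problem needs order $M\sigma^2/\eta^2$ samples \cite{scarlett}, so intermediate radii are polynomially easier than both $\epsilon=0$ and constant $\epsilon$.

For the SE kernel with a fixed radius, the bounds match whenever $\sigma^2\ge\eta^2\log M$. In particular, they match for fixed $\sigma$ and $B$ as $\eta\to0$. Parts 2 and 4 of Theorem \ref{thm:upper} are tight in the worst case over $d$.

\section{Variations}

\textbf{Perturbations specified after sampling.}
The procedures behind parts 2 and 4 of Theorem \ref{thm:upper} estimate $f$ uniformly, and do not use $d$ or $\epsilon$ while sampling. A single data set therefore yields an $\eta$-optimal point for all pairs $(d,\epsilon)$ simultaneously.

\textbf{Other max-min formulations.}
The unknown-parameter, robust estimation and group identification problems of \cite{bogunovic} correspond to particular choices of $d$. Parts 2 and 4 cover them whenever the joint input space is a cube with a Mat\'ern or SE kernel.

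\textbf{Other kernels.}
The proofs of parts 3 and 4 use the kernel only through polynomial approximation. They hold with $M=n^p$, where $n\ge2$, whenever every $f\in\Fc_k(B)$ is uniformly within $c\eta$ of a polynomial of degree at most $n$ in each variable.

\section{Conclusion}

We have determined the sample complexity of adversarially robust GP optimization up to constants, for both standard kernels at a fixed radius, and for the Mat\'ern kernel over a polynomial range of shrinking radii. For $p\ge2$ and radii closer to $w$, the third terms of our Mat\'ern bounds do not match, and the correct rate remains open. We have also not determined the dependence on the radius for the SE kernel, nor treated every kernel and domain allowed in \cite{bogunovic}.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem \ref{thm:upper} (upper bound)}

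\subsection{Preliminaries}

Write $N(b,\delta)=\sigma^2b^{-2}\log\frac1\delta$. Every accuracy $b$ below is at most $\sigma$, and every failure probability $\delta$ is at most $\frac12$, so rounding sample sizes up affects only constants. Dyadic cubes are half-open, except on the upper faces of $D$, so that each generation partitions $D$. We write $\|\cdot\|_Q$ for the supremum norm on $Q$.

A \emph{table} is a family of estimates, each computed from its own samples. In the analysis we regard all entries as drawn in advance. The algorithm takes the samples for an entry only when it first reads that entry, which does not change the distribution of the run.

For the Mat\'ern kernel, $\Hk(D)$ consists of the restrictions of functions in $H^s(\RR^p)$, where $s=\nu+p/2$, and its norm is equivalent to the quotient norm \cite[Ch.~10]{wendland}. Let $|f|_Q$ be the Sobolev--Slobodeckij seminorm of order $s$ on $Q$, scaled by a constant so that $|f|_D\le\|f\|_k$. Its square is an integral of a nonnegative function over $Q$ or $Q\times Q$. Hence $\sum_R|f|_R^2\le|f|_Q^2$ for disjoint subcubes $R$ of $Q$.

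Let $I_Q$ be tensor-product Lagrange interpolation of degree $\lceil s\rceil$, on a fixed grid rescaled to $Q$. The Bramble--Hilbert lemma, including its fractional form \cite{dupont}, states that on the unit cube $f$ is within $C|f|_D$ in $H^s$ of a polynomial of degree less than $s$. The Sobolev embedding and scaling then give
\begin{equation}\label{eq:BH}
\|f-I_Qf\|_Q\le\tfrac12C_0\,\ell^\nu|f|_Q\qquad\text{for every cube $Q\subseteq D$ of side $\ell$},
\end{equation}
where $C_0$ is a constant that we fix from now on.

\subsection{Local models, and proof of part 2}

\begin{lemma}\label{lem:sparse}
Suppose that each of $n$ unknown elements of normed spaces can be estimated to within $b$, with any failure probability $\delta'$, from $CN(b,\delta')$ fresh samples. Given an integer $m\ge1$, there is a procedure using at most $CnN(b,\delta/m)$ samples with the following property. If at most $m$ of the elements have norm above $b$, then with probability at least $1-\delta$ it estimates all of them to within $3b$.
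\end{lemma}

\begin{proof}
Let the active set $A$ initially contain all elements. While $|A|>4m$, in round $r=1,2,\dots$, estimate each active element with failure probability $\delta_r=2^{-r}\delta/(10m)$, and keep the $\lceil|A|/2\rceil$ elements of largest estimated norm.

An element of norm above $3b$ is discarded only if its own estimate fails, or if at least $|A|/2-m\ge|A|/4$ estimates of elements of norm at most $b$ fail. By the union bound and Markov's inequality, round $r$ discards such an element with probability at most $(m+4)\delta_r\le2^{-r}\delta/2$. At the end, estimate each survivor with failure probability $\delta/(8m)$, and estimate the discarded elements by zero. Round $r$ has at most $2^{2-r}n$ active elements, which gives the sample bound.
\end{proof}

\begin{lemma}\label{lem:fit}
Let $Q$ be a dyadic cube of side $\ell$, and let $j\ge0$ be an integer. There is a procedure that always uses at most $C2^{jp}N(b,\delta)$ samples and returns a piecewise polynomial $\hat f$. If $C_0|f|_Q(2^{-j}\ell)^\nu\le b$, then $\|\hat f-f\|_Q\le b$ with probability at least $1-\delta$.
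\end{lemma}

\begin{proof}
Set $P_Q=I_Qf$. For a proper dyadic subcube $R$ with parent $R'$, set $P_R=I_Rf-I_{R'}f$ on $R$. Extend these functions by zero. Their sum over generations $0,\dots,j$ below $Q$ telescopes to the piecewise interpolant at generation $j$. Under the hypothesis, this is within $b/2$ of $f$ by \eqref{eq:BH}. For $1\le i\le j$, the same inequality gives
\[
\sum_{R\text{ of generation }i}\|P_R\|_R^2\le C|f|_Q^2(2^{-i}\ell)^{2\nu}\le Cb^22^{2\nu(j-i)}.
\]
Put $q=j-i+1$ and $b_i=b/(12q^2)$. At most $Cq^42^{2\nu q}$ polynomials of generation $i$ have norm above $b_i$. This is trivially true for $i=0$ as well.

Each $P_R$ is a linear function of at most $C$ values of $f$, with operator norm at most $C$. We can therefore apply Lemma \ref{lem:sparse} to generation $i$, with accuracy $b_i$ and failure probability $2^{-q}\delta$. Let $\hat f$ be the sum of all the estimates. With probability at least $1-\delta$, its error is at most $b/2+3\sum_ib_i<b$. The number of samples is at most
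\[
C\frac{\sigma^2}{b^2}\sum_{q\ge1}2^{(j-q+1)p}q^4\Big(q+\log\frac1\delta\Big)\le C2^{jp}N(b,\delta).\qedhere
\]
\end{proof}

To prove part 2, apply Lemma \ref{lem:fit} with $Q=D$, $b=\eta/3$, $\delta=\xi$, and the least $j\ge0$ such that $C_0B2^{-j\nu}\le b$. Then $2^{jp}\le CM$. Any point maximizing $\inf_{S_x}\hat f$ to within $b$ has regret at most $3b$. \qed

\subsection{Proof of part 1}\label{app:mat}

\subsubsection{Thin certificates}

\begin{lemma}\label{lem:cert}
Let $X$ be a tile, let $\rho\le h$ be a dyadic length, and let $Z\subseteq D$ meet $S_x$ for every $x\in X$. Then there is a union $W$ of at most $C(h/\rho)^{p-1}$ dyadic cubes of side $\rho$ such that $Z\cap W$ meets $S_x$ for every $x\in X$.
\end{lemma}

\begin{proof}
Place the origin at the center of $X$. Each $S_x$ with $x\in X$ is closed and convex. By \eqref{eq:tile}, it contains the Euclidean ball of radius $h/2$ and lies in the ball of radius $Rh$, for a constant $R\ge1$. Choose $z(x)\in Z\cap S_x$ such that
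\[
\|z(x)\|_2<\inf_{z\in Z\cap S_x}\|z\|_2+\rho.
\]
Partition the unit sphere into at most $C(h/\rho)^{p-1}$ pieces of diameter at most $\rho/(2R^2h)$. Suppose that $z(x)=ru$ and $z(x')=r'u'$, where the unit vectors $u,u'$ lie in the same piece and $0\le r'\le r-\rho$. Then
\[
z(x')=\frac{r'}rz(x)+\Big(1-\frac{r'}r\Big)y,\qquad y=\frac{rr'}{r-r'}(u'-u),\qquad\|y\|_2\le\frac h2.
\]
By convexity $z(x')\in Z\cap S_x$, contradicting the choice of $z(x)$. The chosen points with directions in any one piece therefore form a set of diameter at most $2\rho$, which meets at most $C$ dyadic cubes of side $\rho$. Let $W$ be the union of these cubes over all pieces.
\end{proof}

\subsubsection{Probes}

Let $a=\eta/30$, and let $L\ge0$ be the least integer with $C_0B(2^{-L}h)^\nu\le a$. Since $\epsilon\ge w$,
\begin{equation}\label{eq:sizes}
2^{Lp}\le CM\epsilon^p,\qquad L+1\le C\log\frac B\eta,\qquad K\le CM\frac w\epsilon.
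\end{equation}
Define $B_X^2=\sum_{Y\subseteq X^+}|f|_Y^2$, where the sum is over tiles. Then $B_X\le B$ and $\sum_XB_X^2\le C_1B^2$ for a constant $C_1\ge1$.

Let $a_*=a/(L+1)^2$, and let $\rho\le h$ be the largest dyadic length with $C_0B\rho^\nu\le a_*$. Thus $\rho\ge cw(L+1)^{-2/\nu}$. A \emph{table of confidence $\zeta$} has one entry for each dyadic cube of side $\rho$. The entry is given by Lemma \ref{lem:fit} with $j=0$, accuracy $a_*$ and failure probability $\zeta\rho^p$. Together the entries define a function $\tilde f$ on $D$. We call the table \emph{correct} if $\|\tilde f-f\|_D\le a_*$, which has probability at least $1-\zeta$.

A probe of $X$ with depth $j$, accuracy $b\ge a_*$ and failure probability $\delta$ proceeds as follows.
\begin{enumerate}
\item Apply Lemma \ref{lem:fit} with parameters $(j,b,\delta/C)$ and fresh samples to each tile of $X^+$. Call the resulting model $\hat f$ \emph{accurate} if $\|\hat f-f\|_{X^+}\le b$.
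\item Set $\hat v=\sup_{x\in X}\inf_{S_x}\hat f$ and $Z=\{z\in X^+:\hat f(z)<\hat v+b\}$. This set meets every $S_x$ with $x\in X$, so Lemma \ref{lem:cert} provides a set $W$.
\item Read the table on $W$, and return $u_X=b+\sup_{x\in X}\inf_{S_x\cap W}\tilde f$.
\end{enumerate}
The model costs at most $C2^{jp}N(b,\delta)$ samples. If $C_0B_X(2^{-j}h)^\nu\le b$, it is accurate with probability at least $1-\delta$. When the table is correct,
\begin{equation}\label{eq:probe}
u_X\ge v_X\ \text{ always},\qquad u_X\le v_X+5b\ \text{ if the model is accurate}.
\end{equation}
The first inequality holds because $S_x\cap W\subseteq S_x$. For the second, every $S_x$ with $x\in X$ contains a point $z\in Z\cap W$, and at that point $\tilde f(z)\le\hat f(z)+2b\le\hat v+3b\le v_X+4b$.

Each table entry costs at most $CN(a_*,\zeta\rho^p)$ samples. The table reads of any $CK(L+1)$ probes thus cost at most
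\begin{equation}\label{eq:reads}
CK(L+1)\Big(\frac h\rho\Big)^{p-1}N(a_*,\zeta\rho^p)\le CM\frac w\epsilon\Big(\log\frac B\eta\Big)^CN(\eta,\zeta).
\end{equation}

\subsubsection{The shortlist when $p\ge2\nu$}

Let $j_X\le L$ be the least integer $j\ge0$ with $C_0B_X(2^{-j}h)^\nu\le a$. If $j_X\ge1$, minimality gives $2^{j_X-1}<2^L(B_X/B)^{1/\nu}$. Since $p/\nu\ge2$ and $B_X\le B$,
\[
\sum_X2^{j_Xp}\le K+2^{(L+1)p}\sum_X(B_X/B)^2\le K+C_12^{(L+1)p}=:\Gamma.
\]
Consider the following run, which uses its own table of confidence $\frac14$. Start with $u_X=\infty$ for every tile. Repeatedly probe a tile with the highest current $u_X$, and update that value. Number the probes of each tile by $i=0,1,\dots$. Probe $i$ has depth $\min(i,L)$, accuracy $a$ and failure probability $2^{-p-1}$, and it adds $2^{p\min(i,L)}$ to the \emph{charge} of the tile. Stop once the total charge reaches $12\Gamma$, and select a tile with probability proportional to its charge.

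Condition on a correct table, and call $X$ \emph{bad} if $v_X<g^*-5a$. By \eqref{eq:probe}, some tile always has $u_X\ge g^*$, so a bad tile is never probed again after an accurate model. Its probe number $j_X+t$ therefore occurs with probability at most $2^{-(p+1)t}$. Hence its expected charge is at most
\[
\sum_{i\le j_X}2^{ip}+\sum_{t\ge1}2^{(j_X+t)p}2^{-(p+1)t}\le3\cdot2^{j_Xp}.
\]
Allowing for an incorrect table, the selected tile is bad with probability at most $\frac{3\Gamma}{12\Gamma}+\frac14=\frac12$.

Let $A_0$ be the set of tiles selected in $\lceil\log_2(4/\xi)\rceil$ independent runs. With probability at least $1-\xi/4$,
\begin{equation}\label{eq:short}
\max_{X\in A_0}v_X\ge g^*-5a.
\end{equation}
A run has total charge at most $13\Gamma$, and makes at most $KL+12\Gamma2^{-Lp}+1\le CK(L+1)$ probes. By \eqref{eq:sizes} and \eqref{eq:reads}, the cost of all the runs is within the last two terms of \eqref{eq:main}. When $p<2\nu$, the set $A_0$ contains every tile and \eqref{eq:short} is trivial.

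\subsubsection{Elimination}

Define $j^*=\lfloor L-\frac1{2\nu}\log_2K\rfloor$, which may be negative. For $0\le j\le L$, set
\[
a_j=\frac a{(1+|j-j^*|)^2}+\frac a{(1+L-j)^2},\qquad m_j=\Big\lceil C_12^{2\nu(L-j)}\frac{a^2}{a_j^2}\Big\rceil,\qquad\xi_j=2^{j-L-3}\xi.
\]
Then $a_*\le a_j\le2a$, $\sum_ja_j\le4a$, $m_{j-1}\le Cm_j$, and $m_L\le C$. All rounds share one new table of confidence $\xi/4$. The probes in round $j$ have accuracy $a_j$ and failure probability
\[
\delta_j=\frac{m_j}{e|A_j|}\,\xi_j^{1/m_j}.
\]

\emph{Correctness.} A tile with $C_0B_X(2^{-j}h)^\nu>a_j$ has $B_X>B2^{-\nu(L-j)}a_j/a$, so there are at most $m_j$ such tiles. Given the past and the table, the models in round $j$ are independent. The probability that $m_j$ or more of the remaining tiles receive an inaccurate model is at most $\binom{|A_j|}{m_j}\delta_j^{m_j}\le\xi_j$.

Outside this event, at least one of the $2m_j$ retained tiles, say $Y$, has an accurate model. Suppose that the table is correct and that a best tile $X$ of $A_j$ is discarded. Then \eqref{eq:probe} gives $v_Y\ge u_Y-5a_j\ge u_X-5a_j\ge v_X-5a_j$. The rounds therefore lower the best active value by at most $20a$ in total.

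At most $2m_L\le C$ tiles remain. Fit a model on each of their sets $X^+$ with depth $L$, accuracy $a$ and total failure probability $\xi/4$. The hypothesis of Lemma \ref{lem:fit} always holds at this depth. Maximizing the modeled robust value over these tiles to within $a$ loses at most $3a$ more. Together with \eqref{eq:short}, the regret is at most $28a\le\eta$. The shortlist, the table, the rounds and the final step each fail with probability at most $\xi/4$.

\emph{Number of samples.} There are at most $K(L+1)$ probes, so \eqref{eq:reads} bounds the table reads. The final step costs at most $C2^{Lp}N(\eta,\xi)$. The models in round $0$ cost at most $CKN(a_*,\xi_0/(eK))$, which by \eqref{eq:sizes} is within the third term of \eqref{eq:main}. For $j\ge1$ we have $|A_j|\le2m_{j-1}\le Cm_j$, so the remaining models cost at most
\begin{equation}\label{eq:cost}
C\sum_{j=1}^L2^{jp}\frac{\sigma^2}{a_j^2}\Big(|A_j|+\log\frac1{\xi_j}\Big).
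\end{equation}
Since $a_j\ge a/(1+L-j)^2$, the terms containing $\log(1/\xi_j)$ sum to at most $C2^{Lp}N(\eta,\xi)\le CM\epsilon^pN(\eta,\xi)$. If $p\ge2\nu$, then $|A_j|\le C\log\frac1\xi$, and the same bound covers all of \eqref{eq:cost}.

If $p<2\nu$, write $i=j-j^*$. Then $a_j\ge a/(1+|i|)^2$ and
\[
|A_j|\le\min(K,Cm_j)\le CK(1+|i|)^4\min(1,2^{-2\nu i}).
\]
The terms of \eqref{eq:cost} containing $|A_j|$ thus sum to at most
\[
C\frac{\sigma^2}{\eta^2}K2^{j^*p}\sum_{i\in\mathbb Z}(1+|i|)^8\,2^{ip}\min(1,2^{-2\nu i})\le C\frac{\sigma^2}{\eta^2}K^{1-p/(2\nu)}2^{Lp}\le C\frac{\sigma^2}{\eta^2}M\epsilon^{p^2/(2\nu)}.
\]
Here the series converges because $0<p<2\nu$, and the last step uses $K\asymp\epsilon^{-p}$. All of these sample bounds hold on every run, which proves \eqref{eq:main}. \qed

\subsection{Proof of parts 3 and 4}

\subsubsection{A localized approximation}

In this subsection $a=\eta/5$. Every $f\in\Fc_k(B)$ can be written as $f(x)=\int e^{\mathrm i\omega\cdot x}\varphi(\omega)\,d\mu(\omega)$, where $\mu=\mathcal N(0,l^{-2}I)$ and $\|\varphi\|_{L^2(\mu)}\le B$. Replace the exponential by its Taylor polynomial of degree $n-1$ and take real parts. By Cauchy--Schwarz, the error on $D$ is at most
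\[
B\,(\EE_\mu|\omega\cdot x|^{2n})^{1/2}/n!\le B(C/n)^{n/2}.
\]
For any constant $c$, we can thus choose $n=2^J$ with $n^p\le CM$ such that $f$ is within $c\eta$ of a polynomial of degree at most $n$.

First suppose that $p=1$, and write $x=(1-\cos\theta)/2$ with $\theta\in[0,\pi]$. Let $F_n(t)=\frac1n\big(\frac{\sin(nt/2)}{\sin(t/2)}\big)^2$ be the Fej\'er kernel, and let $V=2F_{2n}-F_n$ be the de la Vall\'ee Poussin kernel. Then $V$ has degree less than $2n$, its Fourier coefficients equal one up to degree $n$, and
\[
|V(t)|\le Cn\big(1+n\operatorname{dist}(t,2\pi\mathbb Z)\big)^{-2}.
\]
For $0\le i<3n$, put $t_i=2\pi i/(3n)$, $z_i=(1-\cos t_i)/2$ and $\phi_i(x)=V(\theta-t_i)/(3n)$. Averaging over the $t_i$ integrates trigonometric polynomials of degree less than $3n$ exactly. Hence $P=\sum_iP(z_i)\phi_i$ for every polynomial $P$ of degree at most $n$. The images of the $n$ equal subintervals of $[0,\pi]$ are called \emph{cells}.

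For general $p$, take tensor products, giving $(3n)^p$ nodes and $n^p$ cells. The decay of $V$ and the convergence of $\sum_{q\ge1}q^{-4/3}$ imply
\begin{equation}\label{eq:local}
\sum_i\|\phi_i\|_E^{2/3}\le C\qquad\text{for every cell }E.
\end{equation}
In particular $\sum_i|\phi_i|\le C$ on $D$. For a small enough $c$ above, the function $\bar f=\sum_if(z_i)\phi_i$ therefore satisfies $\|\bar f-f\|_D\le a$. Define $\bar g$ and $\bar g^*$ from $\bar f$ as $g$ and $g^*$ were defined from $f$. It suffices to find a point with $\bar g(x)\ge\bar g^*-3a$.

Sampling each node $CN(a,\xi/M)$ times estimates $\bar f$ uniformly to within $a$, with probability at least $1-\xi$. Maximizing the estimated robust value to within $a$ then proves part 4.

\subsubsection{Local estimates}

For part 3, first sample every node $\lceil2\log(4(3n)^p/\xi)\rceil$ times. This costs at most $CM\log(M/\xi)$ samples, which is within the claimed bound. With probability at least $1-\xi/2$, all these \emph{pilot} averages have error at most $\sigma$. We condition on such pilot values.

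Let $\lambda$ be the measure on $D$ with density $\prod_q\big(\pi\sqrt{x_q(1-x_q)}\big)^{-1}$. It is uniform in the angular coordinates, and its density is bounded below. A dyadic cube $Q$ of side at least $1/n$ therefore meets at most $CM\lambda(Q)$ cells.

\begin{lemma}\label{lem:cell}
Each of the following can be done with failure probability at most $\delta$.
\begin{enumerate}
\item[(a)] Estimate $\bar f$ to within $b$, uniformly on a given cell, from $CN(b,\delta)$ fresh samples.
\item[(b)] Estimate $\inf_Q\bar f$ to within $b$, for a given dyadic cube $Q$ of side at least $1/n$, from $CM\lambda(Q)N(b,\delta)$ fresh samples.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $E$ be the cell, put $\alpha_i=\|\phi_i\|_E^{2/3}$, and fix $m>0$. Estimate $f(z_i)$ by the mean of $\lceil m\alpha_i\rceil$ fresh samples if $m\alpha_i\ge1$, and by its pilot value otherwise. By \eqref{eq:local}, this takes at most $Cm$ samples. In either case, node $i$ contributes at most $\sigma m^{-1/2}\alpha_i\max(1,|G_i|)$ to the uniform error on $E$, where $G_i$ is standard normal. The error is thus at most $C\sigma m^{-1/2}Y$, where $Y$ is a convex combination of the variables $\max(1,|G_i|)$. Jensen's inequality gives $\EE e^{Y^2/4}\le e^{1/4}\sqrt2<2$, so $m=CN(b,\delta)$ suffices.

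(b) Apply median elimination to the numbers $\inf_{E\cap Q}\bar f$, where $E$ ranges over the cells meeting $Q$. In round $r$, use (a) on each active cell with accuracy $b/(8r^2)$ and failure probability $\delta_r=2^{-r}\delta/6$. Keep the lower half of the estimates, rounded up. Except with probability $3\delta_r$, the estimate of a fixed active minimizer is accurate and fewer than half of all estimates fail. In that case, the active minimum increases by at most $b/(4r^2)$. These increases sum to less than $b/2$. Once one cell remains, estimate its value with accuracy $b/2$ and failure probability $\delta/2$. The cost is at most $CM\lambda(Q)N(b,\delta)\sum_r2^{-r}r^5$.
\end{proof}

We use a table with two kinds of entries. Each dyadic cube $Q$ of generation $j\le J$ has an estimate $\hat m(Q)$ of $\inf_Q\bar f$, with accuracy $a$ and failure probability $2^{-(p+1)j}\xi/8$. Each cube $Q$ of generation $J$ also has a uniform estimate $\hat f_Q$ of $\bar f$ on $Q$ with accuracy $a$. The latter is obtained by applying Lemma \ref{lem:cell}(a) to every cell meeting $Q$, with failure probability $\xi/(4n^{2p})$.

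With probability at least $1-\xi/2$, the table is correct, meaning that all entries have the stated accuracy. An entry for a cube $Q$ of generation $j$ costs at most
\begin{equation}\label{eq:entry}
C(j+1)M\lambda(Q)N(a,\xi).
\end{equation}

\subsubsection{Testing one threshold}

Given $\tau\in\RR$, call a cube \emph{low} if $\hat m<\tau$ for that cube and for all its ancestors. For $0\le j\le J$, define
\begin{align*}
X_j(\tau)&=\{x\in D:S_x\text{ contains no low cube of generation at most }j\},\\
O_j(\tau)&=\{\text{low cubes of generation $j$ that meet $S_x$ for some }x\in X_j(\tau)\}.
\end{align*}
We \emph{accept} $\tau$, with witness $x$, if $x\in X_J(\tau)$ and $\hat f_Q\ge\tau$ on $S_x\cap Q$ for all $Q\in O_J(\tau)$. If there is no witness, we \emph{reject} $\tau$. For any table, all sufficiently small thresholds are accepted and all sufficiently large ones are rejected.

If a low cube of generation $j\ge1$ meets $S_x$ for some $x\in X_{j-1}(\tau)$, then its parent lies in $O_{j-1}(\tau)$. The pair $(X_j,O_j)$ is therefore determined by $(X_{j-1},O_{j-1})$ and by comparing $\tau$ with $\hat m$ on the children of the cubes in $O_{j-1}$. A test reads only these entries, together with $\hat m(D)$ and the functions $\hat f_Q$ for $Q\in O_J(\tau)$.

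For a correct table, we have
\begin{equation}\label{eq:test}
\text{$x$ is a witness for $\tau$}\implies\bar g(x)\ge\tau-a,\qquad\quad\text{$\tau$ is rejected}\implies\bar g^*\le\tau+a.
\end{equation}
For the first claim, take $z\in S_x$ and let $Q$ be its cube of generation $J$. Either $Q\in O_J(\tau)$ and $\hat f_Q(z)\ge\tau$, or some cube containing $z$ has $\hat m\ge\tau$. In both cases $\bar f(z)\ge\tau-a$. For the second claim, suppose that $\bar g(x)\ge\tau+a$. Then every cube inside $S_x$ has $\hat m\ge\tau$, and $\hat f_Q\ge\tau$ on every $S_x\cap Q$, so $x$ is a witness.

\begin{lemma}\label{lem:porous}
For fixed $\epsilon>0$, there is a constant $\vartheta<1$ such that $\lambda(\bigcup O_j(\tau))\le C\vartheta^j$ for every table, every $\tau$ and every $j\le J$.
\end{lemma}

\begin{proof}
Let $\mathcal S=\{S_x:x\in X_j(\tau)\}$. Each cube of $O_j(\tau)$ meets a member of $\mathcal S$ and is contained in none. Define the integer $t$ by $2^{-t}=h/16$. We claim that every dyadic cube $Q$ has a descendant $t$ generations below it that is either disjoint from all members of $\mathcal S$ or contained in one.

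Let $\ell$ be the side of $Q$, and take a descendant at that generation whose closure contains the center of $Q$. If it is disjoint from all members of $\mathcal S$, we are done. Otherwise it contains a point $z$ of some $S_x\in\mathcal S$. Let $X$ be the tile containing $x$. By \eqref{eq:tile} and convexity, $S_x$ contains the cube $(1-\ell/4)z+(\ell/4)X$. This cube has side $\ell h/4$ and lies within $\ell_\infty$-distance $\ell/16+\ell/4$ of the center of $Q$. It thus lies inside $Q$ and contains a dyadic cube of side $\ell h/16$, proving the claim.

If $Q$ has generation at most $j-t$, the descendant given by the claim contains no cube of $O_j(\tau)$. Applying this at generations $0,t,2t,\dots$ shows that $\bigcup O_j(\tau)$ has volume at most $(1-2^{-tp})^{\lfloor j/t\rfloor}$. The density of $\lambda$ lies in $L^{3/2}(D)$, so H\"older's inequality gives $\lambda(\cdot)\le C\operatorname{vol}(\cdot)^{1/3}$, which completes the proof.
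\end{proof}

\subsubsection{Searching over thresholds}

Maintain an open interval $I$, initially $\RR$. Its lower endpoint, if finite, has been accepted, and its upper endpoint, if finite, has been rejected. At the start of stage $j=0,\dots,J$, the invariant is that $(X_i(\tau),O_i(\tau))$ is the same for all $\tau\in I$, for each $i<j$.

In stage $j$, read $\hat m$ on the children of the common $O_{j-1}$, or on $D$ if $j=0$. This gives at most $2^{pj}$ values. While some of them lie in $I$, test a median of those values. Make it the new lower endpoint if it is accepted, and the new upper endpoint otherwise. After at most $pj+1$ tests, none of the values lies in $I$, which establishes the invariant for $j+1$.

After stage $J$, read $\hat f_Q$ on the common $O_J$. The outcome of every test in the closure of $I$ is now known without further samples. By bisection, find an accepted $\tau$ and a rejected $\tau'\le\tau+a$, and report a witness $x$ for $\tau$. For a correct table, \eqref{eq:test} gives $\bar g(x)\ge\tau'-2a\ge\bar g^*-3a$.

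All tests after stage $j$ have the same $O_j$. Over the entire search, $O_j$ therefore takes at most $1+\sum_{i\le j}(pi+1)\le C(j+1)^2$ values. By \eqref{eq:entry} and Lemma \ref{lem:porous}, the entries that are read cost at most
\[
CMN(a,\xi)\Big(1+\sum_{j\ge0}(j+1)^3\vartheta^j\Big)\le CMN(\eta,\xi)
\]
samples on every run. This proves part 3. \qed

\section{Proof of Theorem \ref{thm:lower} (lower bound)}

\subsection{Preliminaries}

Fix an algorithm that uses at most $T$ samples and succeeds with probability at least $1-\xi$ on $\Fc_k(B)$. Let $P_f$ be the law of its run on $f$. The chain rule gives
\begin{equation}\label{eq:KL}
\KL(P_f\|P_{f'})=\frac1{2\sigma^2}\EE_f\sum_t\big(f(x_t)-f'(x_t)\big)^2.
\end{equation}
The next lemma is the change-of-measure argument of \cite{cai}. The use of hidden valleys comes from \cite{bogunovic,cai}.

\begin{lemma}\label{lem:change}
Let $f_0,\dots,f_m\in\Fc_k(B)$ satisfy $\sum_{i=1}^m(f_i-f_0)^2\le C\eta^2$ on $D$. Suppose that for each $i\ge1$, no point is $\eta$-optimal for both $f_0$ and $f_i$. Then $T\ge cmN(\eta,\xi)$.
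\end{lemma}

\begin{proof}
The event that the reported point is $\eta$-optimal for $f_0$ has probability at least $1-\xi$ under $f_0$, and at most $\xi$ under $f_i$. By data processing, $\KL(P_{f_0}\|P_{f_i})\ge(1-2\xi)\log\frac{1-\xi}\xi\ge c\log\frac1\xi$. Sum over $i$ and use \eqref{eq:KL}.
\end{proof}

For norm perturbations with $\epsilon\le\epsilon_0$, choose $c_0\in(0,\frac12]$ such that $(1+2c_0)\epsilon_0<\frac12$. Let $\chi:\RR^p\to[0,1]$ be smooth, equal to one on $\{\|x\|\le1\}$, and zero on $\{\|x\|\ge1+c_0\}$. With $x_c$ denoting the center of $D$, put
\[
F(x)=\chi\big((x-x_c)/\epsilon\big),\qquad U=\{x:\|x-x_c\|\le c_0\epsilon\}.
\]
We use three properties:
\begin{enumerate}
\item[(P1)] $F=1$ on $S_{x_c}$.
\item[(P2)] If $F>0$ on $S_x$, then $x\in U$ and $U\subseteq S_x$.
\item[(P3)] The set $S_0$ belonging to the corner $0$ is at distance at least $c_0\epsilon$ from $U$.
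\end{enumerate}
Property (P1) is immediate, and (P3) follows from $\|x_c\|\ge\frac12$. For (P2), note first that $F(x)>0$ forces $\|x-x_c\|<(1+c_0)\epsilon$. If $x\notin U$, consider the point at distance $(1+c_0)\epsilon$ from $x_c$ along the ray through $x$. It belongs to $D$ and to $S_x$, and $F$ vanishes there, which is a contradiction. Finally, $U\subseteq S_x$ because $U$ has diameter at most $\epsilon$.

\subsection{Proof of part 1}

For $r\le1$, a sum of $m$ disjointly supported translates of $\chi(\cdot/r)$ has $H^q$ norm at most $C\sqrt m\,r^{p/2-q}$, for $q=0$ and for $q=\lceil s\rceil$. Interpolating between these two orders gives
\begin{equation}\label{eq:bumps}
\Big\|\sum_{i=1}^m\chi\big((\cdot-u_i)/r\big)\Big\|_k\le C\sqrt m\,r^{-\nu}.
\end{equation}
We bound $T$ from below by each of the three terms in turn.

\textbf{One hidden valley.}
Let $f_0=3\eta F$. Its norm is at most $B/2$, by \eqref{eq:bumps} and $\epsilon\ge Cw$. By (P1) and (P2), every $\eta$-optimal point $x$ for $f_0$ satisfies $x\in U\subseteq S_x$. Let $r=C_2w$, with $C_2$ large enough that translates of $6\eta\chi(\cdot/r)$ have norm at most $B/2$. Since $\epsilon\ge Cw$, we can place $m\ge c(\epsilon/w)^p$ such translates with disjoint supports inside $U$.

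Let $f_i$ be $f_0$ minus the $i$th translate. Under $f_i$, every $x$ with $U\subseteq S_x$ has $g(x)\le-3\eta$, whereas $g(0)\ge0$ by (P3). Lemma \ref{lem:change} gives $T\ge cM\epsilon^pN(\eta,\xi)$. If $\epsilon$ is bounded below by a constant, this dominates the other two terms up to a constant factor. We may therefore assume from now on that $\epsilon$ is sufficiently small.

\textbf{One hidden plateau.}
Choose $m\ge c\epsilon^{-p}$ points $u_i\in D$ at $\ell_\infty$-distance at least $4\epsilon$ from each other and from $x_c$. Let $f_i=f_0+6\eta\chi((\cdot-u_i)/\epsilon)$, which lies in $\Fc_k(B)$. Under $f_i$, we have $g(u_i)=6\eta$, while $g\le3\eta$ on $U$. Lemma \ref{lem:change} gives $T\ge c\epsilon^{-p}N(\eta,\xi)$, which is the third term.

\textbf{A valley in almost every tile.}
Now let $r=C_2wK^{1/(2\nu)}$, so that $r^{-p}\asymp M\epsilon^{p^2/(2\nu)}$. If $r>h/4$, then $r^{-p}\le C\epsilon^{-p}$, and the preceding bound suffices. Otherwise, each tile contains $m=\lfloor h/(4r)\rfloor^p\ge c(h/r)^p$ disjoint cubes of side $4r$. In each tile $X$, independently, let $u_X$ be the center of a uniformly random one of these cubes.

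Let $P_0$ be the law of the run on the random function $-2\eta\sum_X\chi((\cdot-u_X)/r)$. For a tile $Y$, let $P_Y$ be the law when the valleys inside $Y^+$ are omitted. By \eqref{eq:bumps}, all these functions lie in $\Fc_k(B)$ if $C_2$ is large enough. Under $P_Y$, the inclusions \eqref{eq:tile} show that $g=0$ on $Y$ and $g=-2\eta$ outside $Y^+$. The reported point thus lies in $Y^+$ with probability at least $\frac23$.

Let $N_Y$ count the samples in $Y^+$, and put $n_0=m\sigma^2/(36\eta^2)$. Let $E_Y$ be the event that $N_Y>n_0$ or that the reported point lies in $Y^+$. This event is determined by the run halted just before a sample that would take the count above $n_0$. Under $P_Y$, the run is independent of the omitted centers, and any given point lies in the support of an omitted valley with probability at most $1/m$. By convexity and \eqref{eq:KL}, the halted runs satisfy
\[
\KL(P_Y\|P_0)\le n_0\,\frac{4\eta^2}{2\sigma^2m}=\frac1{18}.
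\]
Pinsker's inequality gives $P_0(E_Y)\ge\frac23-\frac16=\frac12$. Each point lies in at most $C$ of the sets $Y^+$, so summing over $Y$ and applying Markov's inequality yields $K/2\le C(T/n_0+1)$. Since $\epsilon$ is small, $K\ge4C$. Hence $T\ge cKn_0\ge c\sigma^2\eta^{-2}r^{-p}$, which is the first term. \qed

\subsection{Proof of parts 2 and 3}

Let $t_1,\dots,t_n$ be the zeros of the Chebyshev polynomial $\mathsf T_n$. The Hermite--Fej\'er polynomials
\[
H_i(t)=(1-tt_i)\Big(\frac{\mathsf T_n(t)}{n(t-t_i)}\Big)^2
\]
have degree less than $2n$, are nonnegative on $[-1,1]$, sum to one, and satisfy $H_i(t_j)=\mathbf 1\{i=j\}$ \cite{fejer}. Let $G(x)=e^{-\|x\|_2^2/(2l^2)}$. For $i\in\{1,\dots,n\}^p$, define the node $u_i=((1+t_{i_q})/2)_{q=1}^p$ and the function
\[
\psi_i(x)=\frac{G(x)}{G(u_i)}\prod_{q=1}^pH_{i_q}(2x_q-1).
\]
On $D$, these functions are nonnegative and satisfy
\begin{equation}\label{eq:psi}
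\psi_i(u_j)=\mathbf 1\{i=j\},\qquad\sum_i\psi_i\le C,\qquad\psi_i(x)\le\frac C{n^2\|x-u_i\|_\infty^2}.
\end{equation}
The expansion $k(x,x')=G(x)G(x')\sum_\alpha x^\alpha(x')^\alpha/(\alpha!\,l^{2|\alpha|})$ gives $\|Gx^\alpha\|_k\le l^{|\alpha|}\sqrt{\alpha!}$. A polynomial of degree less than $2n$ in each variable that is bounded by one on $D$ has coefficients of magnitude at most $C^n$, as follows by expanding it in shifted Chebyshev polynomials. Thus $\|\psi_i\|_k\le e^{Cn\log n}$. We can therefore choose an even $n$ with $n^p\ge cM$ and $\sum_i\|\psi_i\|_k\le B/(12\eta)$.

\textbf{Norm perturbations.}
Take $\epsilon_0=\epsilon$ in the definition of $F$ and $U$. The functions $Gx^\alpha$ span a dense subspace of $C(D)$, so there is a fixed $\tilde F\in\Hk(D)$ with $\|\tilde F-F\|_D\le\frac1{10}$. For small $\eta/B$, the function $f_0=3\eta\tilde F$ has norm at most $B/2$. By (P1), an $\eta$-optimal point $x$ for $f_0$ has $g(x)\ge1.7\eta$. Hence $F>0$ on $S_x$, and $U\subseteq S_x$ by (P2).

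The nodes have coordinate spacing $O(1/n)$, so $U$ contains at least $cn^p$ of them. For each node $u_i\in U$, let $f_i=f_0-6\eta\psi_i\in\Fc_k(B)$. Then $f_i(u_i)\le-2.7\eta$. On the other hand, (P3) and \eqref{eq:psi} show that $g(0)\ge-0.3\eta-C\eta/n^2\ge-\eta$ under $f_i$. No point is therefore $\eta$-optimal for both $f_0$ and $f_i$, and Lemma \ref{lem:change} proves part 2.

\textbf{Arbitrary perturbations.}
We embed a subset selection problem, in the spirit of \cite{subset}. Arrange the nodes in $m=n^p/2$ pairs $(u_{q,0},u_{q,1})$, and index the functions $\psi_i$ accordingly. Partition $D$ into $2^m$ nonempty sets labeled by $\theta\in\{0,1\}^m$. For $x$ with label $\theta$, let $d(x,x')=0$ if $x'\in\{u_{q,\theta_q}:q\le m\}$, and let $d(x,x')=\epsilon+1$ otherwise. Define
\[
f_\theta=-2\eta\sum_{q=1}^m\psi_{q,1-\theta_q}\in\Fc_k(B).
\]
Under $f_\theta$, points with label $\theta$ have robust value $0$, and all others have robust value $-2\eta$. The label $\hat\theta$ of the reported point thus equals $\theta$ with probability at least $1-\xi$.

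Let $\theta^q$ denote $\theta$ with coordinate $q$ flipped, and let $\pi_{\theta,q}=P_{f_{\theta^q}}(\hat\theta=\theta)$. Then
\[
\sum_\theta\sum_q\pi_{\theta,q}\le\sum_{\theta'}P_{f_{\theta'}}(\hat\theta\ne\theta')\le2^m\xi,
\]
so some $\theta$ has $\sum_q\pi_{\theta,q}\le\xi$. For this $\theta$, apply \eqref{eq:KL} and \eqref{eq:psi}, then data processing for the event $\{\hat\theta=\theta\}$, and finally Jensen's inequality:
\[
\frac{CT\eta^2}{\sigma^2}\ge\sum_q\KL(P_{f_\theta}\|P_{f_{\theta^q}})\ge\sum_q\Big(\frac23\log\frac1{\pi_{\theta,q}}-\log2\Big)\ge m\Big(\frac23\log\frac m\xi-\log2\Big).
\]
Since $m\ge cM$ and $M$ is large, this proves part 3. \qed

\end{document}
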